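# One Spike and No Power Law: The Spectrum of Two-Layer Tanh Networks after a Fixed Number of Full-Batch Adam Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothapalli et al. (2025) show that one large step of full-batch Adam puts a spike in the empirical spectral density (ESD) of a two-layer network. They also report that about ten such steps make the ESD heavy-tailed (HT). We prove that this second finding cannot be strengthened to a power-law limit theorem.

We use their model: a tanh student with a frozen Gaussian second layer, Gaussian inputs, a noisy Lipschitz single-index teacher, and Adam with $\epsilon=0$. The target direction is uniformly random. Sample size and width grow in proportion to the dimension $d$, while the number of steps $T$ and the learning rates are arbitrary but fixed.

With high probability, $W_T^\top W_T/d$ has exactly one eigenvalue of order $d$. Every other eigenvalue is at most $d^{1/2+o(1)}$, and the fraction of eigenvalues above $x$ is at most $\exp(1-cx^{1/(2T+1)})+o(1)$. A power law with any exponent therefore needs a number of steps that diverges with $d$. The result holds under both NTK and mean-field scaling, with or without weight normalization.

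## 1 Introduction

The weight matrices of trained neural networks (NNs) often have ESDs that are well fitted by power laws, and the fitted exponent is used to judge model quality (Martin & Mahoney, 2021). Many explanations rely on stochastic gradient noise. Kothapalli et al. (2025) removed that noise by training a two-layer student with full-batch Adam (`FB-Adam`). Their theorem identifies $\eta=\Theta(1)$ as a learning rate scale at which one step creates a spike. In their experiments, a few more steps at this scale give Hill exponents in $(2,2.5)$, and weight normalization gives fitted exponents below $2$.

**Towards a limit theorem for HT ESDs.** A finite matrix can show a power law over only a bounded range, so the question is whether that range grows with the dimension. Bounded updates do not settle it, because a matrix with bounded entries can have a power-law spectrum. Gaussian concentration does not apply either, since the first Adam update is a sign function and every step reuses the same data.

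**A lower bound.** We answer the question in the same teacher-student model, with sample size and width proportional to the dimension:

> *After any fixed number of `FB-Adam` steps with fixed learning rates, the spectrum has one macroscopic spike, and its limiting tail decays faster than every power.*

**Intuition.** Adam cancels the magnitudes of the second-layer weights. Up to sign, all neurons therefore apply the same map to their initial weights, and the mean of this map produces the spike. Each product with the data matrix also gives a neuron a fresh Gaussian component. This makes the *distribution* of its weights depend smoothly on perturbations, although the weights themselves do not. We turn this smoothness into a deviation bound in every direction, which leaves no room for a power law.

The contributions are as follows:

- We bound every eigenvalue after $T$ steps and show that the spike persists (Theorem 4.1).
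- We prove the upper bound simultaneously for all well-spread residual sequences whose norms do not collapse, even if they depend on the data and the initialization (Theorem 4.2).
- We deduce that a power law needs a diverging number of steps, and that the Hill exponent diverges for most cutoffs on a logarithmic scale between $\sqrt d$ and $cd$ (Section 5).

## 2 Related Work

**Heavy tails in weight spectra.** Gurbuzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) derive heavy-tailed stationary laws from gradient noise. Wang et al. (2023) prove spectral invariance for gradient descent with small learning rates, and they observe HT spectra under Adam.

The closest work is Kothapalli et al. (2025). Their theorem treats one step at fixed width, and they leave the step complexity of HT emergence open. Liu (2026a) measures onset times in their model. Liu (2026b) derives a hitting-time law in a closed state-evolution model with $h/d\to0$, assuming among other things a regularly varying edge profile. Our bound concerns the actual iterates and assumes nothing about their spectrum.

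**Large steps and state evolution.** The spike after one gradient step is studied by Ba et al. (2022). Moniri & Hassani (2026) find a bulk and several outliers after two gradient steps, and Lauditi et al. (2026) follow bulks and outliers by mean-field methods.

We use the Gaussian conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011). Finite-sample versions are due to Rush & Venkataramanan (2018) and Li & Wei (2022), and the latter also use a covering argument over the coefficients. Appendix B is a state evolution argument in the style of Yang (2020). These tools describe a few vectors at a time. The additional step here passes from one neuron to a matrix with proportionally many rows, which together exhaust the randomness of the data.

## 3 Preliminaries and Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm{sv}_j$ for the $j$-th largest singular value, and $\odot$ for the entrywise product. Scalar functions act entrywise. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Positive constants $c,C$ depend only on the fixed parameters and may change between lines.

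**Dataset.** The rows $x_k$ of $X\in\mathbb R^{n\times d}$ are i.i.d. $\mathcal N(0,I_d)$, and $A=X/\sqrt d$. The labels are $y_k=\sigma_*(\beta^{*\top}x_k)+\xi_k$. Here $\beta^*$ is uniform on the unit sphere and $\xi_k\sim\mathcal N(0,\rho_e^2)$.

**Learning.** With $\sigma=\tanh$, the student is
$$f(x)=\frac{\gamma}{h}\,a^\top\sigma\big(Wx/\sqrt d\big).$$
The entries of $W_0\in\mathbb R^{h\times d}$ and $a\in\mathbb R^h$ are standard Gaussian, and all sources of randomness are independent. The choice $\gamma=\sqrt h$ is the NTK scaling of Kothapalli et al. The choice $\gamma=1$ is their mean-field scaling, after multiplying weights and learning rates by $\sqrt d$.

### 3.1 Training Procedure

The vector $a$ is frozen. Let $G_t$ be the gradient of $\frac1{2n}|f(X)-y|^2$ at $W_t$. `FB-Adam` with $\epsilon=0$ is
$$W_{t+1}=\nu_t\big(W_t-\eta_t\,\phi_t(G_0,\dots,G_t)\big),\qquad
\phi_t(g_0,\dots,g_t)=\frac{(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}g_s}{\big((1-\beta_2)\sum_{s\le t}\beta_2^{t-s}g_s^2\big)^{1/2}}.$$
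For plain training, $\nu_t=1$. For weight normalization, $\nu_t>0$ is chosen so that $\|W_{t+1}\|_F^2=hd$. The function $\phi_t$ is bounded, odd, homogeneous of degree zero, and continuous away from the origin. Bias correction only multiplies $\eta_t$ by a constant, so it is also covered.

**Assumption 3.1.** The ratios $n/d$ and $h/d$ converge to limits in $(0,\infty)$. The following do not depend on $d$: the number of steps $T\ge1$, the learning rates $\eta_t>0$, the decay factors $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, the noise level $\rho_e>0$, and the Lipschitz function $\sigma_*$.

### 3.2 HT Metrics

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $W_T^\top W_T/d$, and put $\mathcal T(x)=\frac1d\#\{j:\lambda_j>x\}$. A power law with exponent $\alpha$ corresponds to $\mathcal T(x)\asymp x^{1-\alpha}$. The Hill exponent with cutoff $k$ is
$$\hat\alpha_k=1+\frac1{H_k},\qquad H_k=\frac1k\sum_{j\le k}\log\frac{\lambda_j}{\lambda_{k+1}}.$$

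## 4 Bulk+Spike Structure after Multiple Optimizer Steps

### 4.1 Eigenvalue Bounds for `FB-Adam`

**Theorem 4.1.** *Under Assumption 3.1, for either scaling and with or without weight normalization, the following hold w.h.p.*

1. *(Spike.) $cd\le\lambda_1\le Cd$.*
2. *(Tail.) For every $2\le j\le d$,*
$$\lambda_j\le C\Big(1+\frac{\sqrt d\log d}{j}\Big)\log^{2T+1}\frac{ed}{j}.$$
3. *(Bulk.) $\lambda_{\lfloor cd\rfloor}\ge c$.*

Part 3 shows that a constant fraction of the spectrum lives at scale one, so part 2 is stated at the right normalization. The proof, in Appendix C, combines the two results below.

### 4.2 Reduction to a Single Neuron

Let $w_t^i$ be the $i$-th row of $W_t$ multiplied by $\operatorname{sign}(a_i)$. The vectors $w_0^i$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $(A,a)$. The residual at step $t$ is
$$r_t=\gamma F_t-y,\qquad F_t=\frac1h\sum_i|a_i|\,\sigma(Aw_t^i).$$
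Since $\sigma'$ is even and $\phi_t$ is odd and homogeneous, every $w^i_t$ follows the same recursion:
$$g_t=A^\top\big(r_t\odot\sigma'(Aw_t)\big),\qquad w_{t+1}=\nu_t\big(w_t-\eta_t\phi_t(g_0,\dots,g_t)\big).\tag{1}$$

We now regard $\mathbf r=(r_t,\nu_t)_{t<T}$ as a free parameter. Put $\kappa_t=|r_t|/\sqrt n$. For $L\geq 1$, let $\mathcal R_L$ be the set of $\mathbf r$ such that, for all $s\le t<T$,
$$\frac1L\le\nu_t\le L,\qquad \frac1L\le\kappa_t\le Ld,\qquad\kappa_s\le L\kappa_t,\qquad\frac1n\sum_k\exp\Big(\frac{r_{t,k}^2}{L^2\kappa_t^2}\Big)\le2.\tag{2}$$
Let $\Psi_{\mathbf r}$ be the map $w_0\mapsto w_T$ given by (1), with the denominator of $\phi_t$ replaced by its maximum with $d^{-4}$. Appendix C shows that w.h.p. training never reaches this floor.

**Theorem 4.2.** *Fix $L$ and suppose Assumption 3.1 holds. W.h.p., for every $\mathbf r\in\mathcal R_L$ there is $\mu\in\mathbb R^d$ such that the matrix $Y$ with rows $\Psi_{\mathbf r}(w_0^i)-\mu$ satisfies*
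$$\sum_{j\le m}\mathrm{sv}_j(Y)^2\le C\,dm\log^{2T+1}\frac{ed}{m}\qquad\text{for all integers }\sqrt d\log d\le m\le d.$$

The proof is in Appendix A and has three stages.

1. We prove a deviation bound with failure probability $e^{-m}$ for one neuron. It remains valid after about $m/\log d$ other neurons have been run on the same data.
2. Running that many neurons shows that the data matrix is bad for a given direction with probability at most $\exp(-m^2/(4\log d))$. This pays for a union bound over all directions and residual sequences.
3. Given a good data matrix, the neurons are independent, and a covering argument bounds their energy in every $m$-dimensional subspace.

Under NTK scaling, (2) requires that the network output never cancel. The next result, proved in Appendix B, rules out such cancellation and also supplies the spike.

**Proposition 4.3.** *In the setting of Theorem 4.1, w.h.p. $|F_t|\ge c\sqrt n$ and $\big|\frac1h\sum_iw_t^i\big|\ge c\sqrt d$ for all $1\le t\le T$.*

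## 5 Consequences for the HT Phenomenon

### 5.1 Step Complexity of a Power Law

**Corollary 5.1.** *In the setting of Theorem 4.1, w.h.p.*
$$\mathcal T(x)\le\max\Big\{\exp\big(1-cx^{1/(2T+1)}\big),\ \frac{\log d}{\sqrt d}\Big\}\qquad\text{for all }x>0.$$
*Now fix an infinite learning rate schedule and constants $\alpha>1$ and $c',x_0>0$. Let $T_d\ge1$ and $x_d\to\infty$ be deterministic. Suppose that, with probability bounded away from zero, the spectrum after $T_d$ steps satisfies $\mathcal T(x)\ge c'x^{1-\alpha}$ on $[x_0,x_d]$. Then $T_d\to\infty$.*

**Proof.** Let $j=d\,\mathcal T(x)$. If $j\ge\sqrt d\log d$, then $x<\lambda_j\le C\log^{2T+1}(ed/j)$, which gives the first claim. If $T_d$ were constant along a subsequence, the first claim would contradict the assumed lower bound at a large fixed $x$. ∎

### 5.2 Impact on Power-Law Fits

**Corollary 5.2.** *In the setting of Theorem 4.1, let $k_1=\lceil\sqrt d\rceil$ and $k_2=\lfloor cd\rfloor$, with $c$ as in part 3. Give each cutoff $k\in[k_1,k_2)$ the weight $1/(k+1)$. W.h.p., $\hat\alpha_k\ge\sqrt{\log d}$ outside a set of cutoffs carrying an $o(1)$ share of the total weight.*

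**Proof.** Put $\ell_k=\frac1k\sum_{j\le k}\log\lambda_j$, so that $\ell_k-\ell_{k+1}=H_k/(k+1)$. Parts 1 and 2 of the theorem give $\ell_{k_1}\le C\log\log d$, and part 3 gives $\ell_{k_2}\ge-C$. Hence
$$\sum_{k_1\le k<k_2}\frac{H_k}{k+1}\le C\log\log d.$$
The total weight is $(\frac12+o(1))\log d$ and $H_k\ge0$, so Markov's inequality gives the claim. ∎

**Remark.** These statements do not contradict the experiments of Kothapalli et al. at $d=1000$. A Hill fit to a fixed fraction of the spectrum returns a finite exponent even for the Marchenko–Pastur law. The corollaries show that, after a fixed number of steps, such a fit does not extend to a power-law tail as $d$ grows.

## 6 Conclusion

In the proportional regime, the spike created by the first large `FB-Adam` step survives any fixed number of further steps. No second spike of the same order appears, and the limiting tail has all moments. A proof of power-law emergence in this model must therefore let the number of steps or the learning rates depend on the dimension.

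## A Proof of Theorem 4.2

Fix $C_A$ such that $\|A\|\le C_A$ w.h.p., and put $\Lambda_m=\log^{T+1/2}(ed/m)$. In this appendix $\phi_t$ has the floored denominator, so it is $Cd^4$-Lipschitz. Constants may depend on $L$ but not on $m$ or $\mathbf r$, and $d$ is large. Since $\phi_t$ is bounded,
$$\Big\|\Psi_{\mathbf r}(w)-\Big(\prod_t\nu_t\Big)w\Big\|_\infty\le C.\tag{3}$$

### A.1 Deviations of One Neuron

We call $\mathbb R^d$ and $\mathbb R^n$ the two *sides*, and their coordinates *sites*. A *query* is a vector $u\in\mathbb R^d$ or $v\in\mathbb R^n$, and its *answer* is $Au$ or $A^\top v$. A *transcript* is a sequence of $K$ queries with their answers. Each query is chosen from earlier answers and from randomness independent of $A$, which we count as part of the transcript.

**Lemma A.1** (Bolthausen, 2014; Bayati & Montanari, 2011). *Let $Q$ and $P$ project onto the orthogonal complements of the queries in $\mathbb R^d$ and $\mathbb R^n$. Then $B=A-PAQ$ is determined by the transcript. Given the transcript, $PAQ$ has the law of $P\tilde AQ$, where $\tilde A$ is an independent copy of $A$.*

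On each side, let $\Pi$ project onto the span of the queries and answers lying there. Then $\operatorname{rank}\Pi\le K$, $B=\Pi B\Pi$, and $\|B\|\le2\|A\|$.

**Lemma A.2.** *There are $c_0,C>0$ with the following property. Fix $\mathbf r\in\mathcal R_L$, a unit vector $b\in\mathbb R^d$, and $\sqrt d\le m\le c_0d$. Condition on a transcript with $K\le4Tm/\log d$ and $\|B\|\le2C_A$. For a fresh $w_0\sim\mathcal N(0,I_d)$, the variable $b^\top\Psi_{\mathbf r}(w_0)$ is within $C\Lambda_m\sqrt m$ of its conditional median with conditional probability at least $1-e^{-m}$.*

**Proof of Lemma A.2.** Enlarge the range of $\Pi$ to contain $b$. Put
$$R=\sqrt{\log(ed/m)},\qquad\delta=R\sqrt{m/d}.$$

*Step 1: Representation.* Write (1) as a sequence of queries $u_\ell$ with answers $z_\ell$. Thus $u_0=w_0$,
$$u_{2t+1}=\kappa_t^{-1}r_t\odot\sigma'(z_{2t}),\qquad u_{2t+2}=\nu_t\big(u_{2t}-\eta_t\phi_t(\kappa_0z_1,\kappa_1z_3,\dots,\kappa_tz_{2t+1})\big),\tag{4}$$
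and $u_{2T}=\Psi_{\mathbf r}(w_0)$.

Let $\ell$ be even. Let the columns of $U$ and $V$ be this neuron's earlier queries in $\mathbb R^d$ and $\mathbb R^n$, and put $Z=AU$ and $Z'=A^\top V$. Then
$$z_\ell=s_\ell\,\omega_\ell+Zp_\ell+Vq_\ell+e_\ell,\tag{5}$$
where $\omega_\ell$ is a standard Gaussian vector independent of the past, and
$$\begin{aligned}
p_\ell&=(U^\top QU)^{-1}U^\top Qu_\ell,\qquad \tilde u=u_\ell-Up_\ell,\qquad s_\ell=|Q\tilde u|/\sqrt d,\\
q_\ell&=(V^\top PV)^{-1}\big[(Z'-B^\top V)^\top\tilde u-s_\ell V^\top P\omega_\ell\big],\\
e_\ell&=B\tilde u-(I-P)(Vq_\ell+s_\ell\omega_\ell).
\end{aligned}\tag{6}$$
Inverses are read as pseudo-inverses if necessary.

To verify this, write $Au_\ell=Zp_\ell+B\tilde u+PAQ\tilde u$. The last term lies in the range of $P$, and its inner products with $V$ are $(Z'-B^\top V)^\top\tilde u$. The vector $Q\tilde u$ is orthogonal to all earlier queries in $\mathbb R^d$. By Lemma A.1, the component of $PAQ\tilde u$ orthogonal to $PV$ is therefore $s_\ell$ times the corresponding projection of a fresh Gaussian vector. We complete that projection to $\omega_\ell$ using independent randomness.

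For odd $\ell$, the same formulas hold with the sides exchanged. In both cases $e_\ell$ lies in the range of $\Pi$.

*Step 2: A decoupled model.* Let $\hat\theta_\ell=(s_\ell,p_\ell,q_\ell,e_\ell/\sqrt d)$. For a deterministic parameter $\theta=(\theta_0,\dots,\theta_{\ell-1})$ of the same form, (4) and (5) define vectors $u_0,z_0,\dots,z_{\ell-1},u_\ell$ from $w_0$ and the $\omega_k$. Their sites are independent. At $\theta=\hat\theta_{<\ell}$ they equal the actual vectors.

Call $\theta$ *admissible* if, for each $k<\ell$, the vector $e_k$ lies in the range of $\Pi$, $|\theta_k|\le C_k$, and $s_k\ge1/C_k$. The constants $C_0,C_1,\dots$ are chosen successively in Step 5. Constants at level $\ell$ depend only on those with $k<\ell$.

Let $O_\ell(\theta)$ be the following list of *observables*:

- the vectors $\Pi\omega_\ell/\sqrt d$ and $\Pi u_k/\sqrt d$ for $k\le\ell$;
- the numbers $u_k^\top x/d$ for $k\le\ell$, where $x$ is any of $u_0,\dots,u_\ell,z_0,\dots,z_{\ell-1},\omega_\ell$ on the same side as $u_k$.

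For $\ell=2T$ we omit $\omega_\ell$. By (6), $\hat\theta_\ell$ is a function of $O_\ell(\hat\theta_{<\ell})$.

For $k=2t+1$, let $u_k^\circ$ be $u_k$ with the sites where $|r_{t,j}|>2LR\kappa_t$ set to zero. For even $k$, let $u_k^\circ=u_k$. The last condition in (2) gives
$$|u_k-u_k^\circ|^2\le Cne^{-2R^2}\le Cm.\tag{7}$$
Let $\bar O_\ell(\theta)$ be the expectation of the list after replacing $u_k$, but not $x$, by $u_k^\circ$.

At site $j$, keeping only the terms on its side, set
$$\Gamma_j=1+|w_{0,j}|+\sum_k|\omega_{k,j}|,\qquad M_j=1+\sum_t\frac{|r_{t,j}|}{\kappa_t}+\sum_{k<\ell}|e_{k,j}|.$$
For admissible $\theta$ and every vector $x$ listed above,
$$\sum_jM_j^2\le Cd,\qquad|x_j|\le C(M_j+\Gamma_j),\qquad|u^\circ_{k,j}|\le CR\,\Gamma_j.\tag{8}$$

*Step 3: The expectations are Lipschitz.* We claim that for admissible $\theta,\theta'$,
$$|\bar O_\ell(\theta)-\bar O_\ell(\theta')|\le CR\,|\theta-\theta'|.\tag{9}$$

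Let $\pi_j^\theta$ be the joint law of the answers at site $j$, together with $w_{0,j}$ on the side $\mathbb R^d$. By (4), the queries are functions of these variables, and the functions do not depend on $\theta$. By (5), each answer is conditionally Gaussian with standard deviation in a fixed compact subset of $(0,\infty)$.

Take $M_j$ to be the sum of its values for $\theta$ and $\theta'$. The chain rule for relative entropy gives
$$\mathrm{KL}(\pi_j^\theta\,\|\,\pi_j^{\theta'})\le C\Delta_j^2,\qquad\Delta_j=M_j|\theta-\theta'|+\sum_k|e_{k,j}-e'_{k,j}|,$$
and $\sum_j\Delta_j^2\le Cd\,|\theta-\theta'|^2$. For any laws $\pi,\pi'$ and any function $\psi$, Cauchy–Schwarz and $\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\le\mathrm{KL}(\pi\|\pi')$ give
$$|\mathbb E_\pi\psi-\mathbb E_{\pi'}\psi|^2\le2\,(\mathbb E_\pi\psi^2+\mathbb E_{\pi'}\psi^2)\,\mathrm{KL}(\pi\|\pi').$$
By (8), $\mathbb E\,u^\circ_{k,j}$ thus changes by at most $CR\Delta_j$, and $\mathbb E\,u^\circ_{k,j}x_j$ by at most $CRM_j\Delta_j$. Observables involving $\omega_\ell$ have mean zero. Summing over sites proves (9). This step uses no continuity of $\phi_t$.

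*Step 4: Uniform concentration.* We claim that, with probability at least $1-e^{-2m}$,
$$\sum_j\Gamma_j^2\le Cd\quad\text{on both sides},\qquad\sup_{\theta\text{ admissible}}|O_\ell(\theta)-\bar O_\ell(\theta)|\le C\delta.\tag{10}$$
The first bound fails with probability at most $e^{-3d}$. When it holds, (7) and (8) show that truncation changes the observables by at most $C\sqrt{m/d}$.

Fix $\theta$ and a constant $D$. By (8), $u^\circ_{k,j}x_j$ splits into a part bounded by $CRM_j\Gamma_j$ and a part bounded by $CR\Gamma_j^2$. Apply the sub-Gaussian Hoeffding inequality to the first part and Bernstein's inequality to the second. The centered sum is then at most $C_DR\sqrt{md}$, except with probability $e^{-Dm}$.

Similarly, Hoeffding's inequality and a $\frac12$-net of the unit sphere in the range of $\Pi$, of size at most $5^{K+1}$, give $|\Pi(u_k^\circ-\mathbb Eu_k^\circ)|\le C_DR\sqrt m$ with the same failure probability. The same holds for $\Pi\omega_\ell$.

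The admissible set is bounded and has dimension at most $C(K+1)$. Under the first bound in (10), $O_\ell$ is $d^{C}$-Lipschitz in $\theta$. By this and (9), it suffices to control a net of size $\exp(C(K+1)\log d)\le e^{Cm}$. Taking $D$ large proves (10).

*Step 5: The actual parameters are admissible.* Suppose $\hat\theta_{<\ell}$ is admissible and (10) holds at level $\ell$. We use the notation for even $\ell$, with the sides exchanged for odd $\ell$.

All vectors in the list have norm at most $C\sqrt d$. By Gram–Schmidt, the determinants of $U^\top QU/d$ and $V^\top PV/d$ are products of earlier values $s_k^2$. Both matrices therefore have bounded inverses, and (6) gives $|\hat\theta_\ell|\le C$.

It remains to bound $s_\ell$ from below. We have $ds_\ell^2=|\tilde u|^2-|(I-Q)\Pi\tilde u|^2$. Take expectations in the decoupled model, with $\theta$ and $p_\ell$ frozen at their realized values. Then (7) and (10) give
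$$s_\ell^2\ge\frac{\mathbb E|\tilde u|^2-|\mathbb E\tilde u|^2}{d}-C\delta=\frac1d\sum_j\operatorname{Var}(\tilde u_j)-C\delta.\tag{11}$$
For $\ell=0$, each variance equals one. For $\ell\ge1$, the earlier queries do not depend on $\omega_{\ell-1}$. Hence $\operatorname{Var}(\tilde u_j)$ is at least the expected variance of $u_{\ell,j}$ over $\omega_{\ell-1,j}$ alone.

Consider a site with $M_j\le D'$, for a constant $D'$. With probability at least $c$, its earlier Gaussians all lie in $[-1,1]$. In that case its earlier answers and the conditional mean of $z_{\ell-1,j}$ are bounded by $CD'$. There are two cases.

- If $\ell=2t+1$ and $|r_{t,j}|\ge\kappa_t/2$, the conditional variance is at least $c$, by compactness and because $\sigma'$ is not constant. By (2) and the Paley–Zygmund inequality, a fraction of the sites depending only on $L$ has $|r_{t,j}|\ge\kappa_t/2$.
- If $\ell=2t+2$, we use $\kappa_s\le L\kappa_t$ and $\kappa_t\ge1/L$. They imply $\phi_t\ge c$ when $z_{\ell-1,j}\ge C'$ and $\phi_t\le-c$ when $z_{\ell-1,j}\le-C'$, for some constant $C'$. Both events have conditional probability at least $c$, so the conditional variance is at least $c$.

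By (8), a large $D'$ excludes an arbitrarily small fraction of the sites. The normalized sum in (11) is therefore at least a constant independent of $m$. Choosing $c_0$ small makes $\delta$ small, and so $s_\ell\ge c$. This determines $C_\ell$.

*Step 6: Conclusion.* With probability at least $1-e^{-m}$, (10) holds at all levels $\ell\le2T$. Take any two outcomes in this event, and mark the second by primes. By (9) and (10), their actual observables satisfy
$$|O_\ell-O'_\ell|\le C\delta+CR\,|\hat\theta_{<\ell}-\hat\theta'_{<\ell}|.$$
By (6) and the bounds of Step 5, $|\hat\theta_\ell-\hat\theta'_\ell|\le C|O_\ell-O'_\ell|$. Induction gives $|O_\ell-O'_\ell|\le CR^\ell\delta$. Since $b$ lies in the range of $\Pi$,
$$|b^\top(u_{2T}-u'_{2T})|\le CR^{2T+1}\sqrt m=C\Lambda_m\sqrt m.$$
On this event, $b^\top u_{2T}$ thus lies in a fixed interval of that length. The interval has probability above $\frac12$, so it contains the median. ∎

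### A.2 Fixing the Data Matrix

If $\|A\|\le C_A$ and $|w|\le d$, then $\mathbf r\mapsto\Psi_{\mathbf r}(w)$ is $d^C$-Lipschitz on $\mathcal R_L$. Hence there is a deterministic set $\mathcal N\subset\mathcal R_L$ of size at most $\exp(Cd\log d)$ that approximates every $\Psi_{\mathbf r}$ within $1/h$, uniformly over such $A$ and $w$.

**Lemma A.3.** *There is a constant $C_*$ such that w.h.p. $A$ has the following property. For all $\mathbf r\in\mathcal N$, all unit vectors $b$, and all integers $C_*\sqrt d\log d\le m\le c_0d$,*
$$\mathbb P_{w,w'}\Big(\big|b^\top(\Psi_{\mathbf r}(w)-\Psi_{\mathbf r}(w'))\big|>C\Lambda_m\sqrt m\Big)\le2e^{-m/2},$$
*where $w,w'$ are independent standard Gaussian vectors.*

**Proof of Lemma A.3.** Fix $\mathbf r,b,m$. Let $p(A)$ be the displayed probability, with twice the constant of Lemma A.2. Run $k=\lfloor m/\log d\rfloor$ independent pairs of neurons on the same matrix $A$, one pair after another. Given $A$, all $k$ pairs deviate with probability $p(A)^k$.

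Each pair makes $4T$ queries. Condition on the transcript of the earlier pairs, and suppose it has $\|B\|\le2C_A$. Lemma A.2 applies separately to both neurons of the next pair, with the same median. That pair therefore deviates with conditional probability at most $2e^{-m}$. The event $\|A\|\le C_A$ implies $\|B\|\le2C_A$ at every stage, so
$$\mathbb E\big[p(A)^k\,\mathbf 1\{\|A\|\le C_A\}\big]\le(2e^{-m})^k.$$
Markov's inequality gives
$$\mathbb P\big(p(A)>e^{-m/2},\ \|A\|\le C_A\big)\le(2e^{-m/2})^k\le\exp\Big(-\frac{m^2}{4\log d}\Big).$$
For large $C_*$, we can take a union bound over $m$, over $\mathcal N$, and over a $d^{-2}$-net of unit vectors. We then pass to all $b$ using (3) and $\mathbb P(\max(|w|,|w'|)>d)\le e^{-d}$. ∎

### A.3 From Directions to Singular Values

Fix $A$ as in Lemma A.3, with $\|A\|\le C_A$. Fix $\mathbf r\in\mathcal N$ and an integer $m\in[C_*\sqrt d\log d,\,d]$. For all real $u\ge m$,
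$$\mathbb P_{w,w'}\Big(\big|b^\top(\Psi_{\mathbf r}(w)-\Psi_{\mathbf r}(w'))\big|>C\Lambda_m\sqrt u\Big)\le2e^{-u/2}.$$
For $\lceil u\rceil\le c_0d$, this follows from Lemma A.3, because $\Lambda_{\lceil u\rceil}\le\Lambda_m$. For larger $u$, it follows from (3) and the Gaussian tail bound.

Put $\mu=\mathbb E_w\Psi_{\mathbf r}(w)$ and $Y_i=\Psi_{\mathbf r}(w_0^i)-\mu$. Integrating the tail bound and applying Jensen's inequality gives
$$\mathbb E\exp\big(c\,(b^\top Y_i)^2/\Lambda_m^2\big)\le e^m\qquad\text{for }|b|\le1.$$
Let $S\in\mathbb R^{m\times d}$ have $\|S\|\le1$. A $\frac12$-net of the unit sphere of $\mathbb R^m$ then yields
$$\mathbb E\exp\big(c\,|SY_i|^2/\Lambda_m^2\big)\le(5e)^m.$$
Given $A$, the rows $Y_i$ are independent. For a large enough $C$, it follows that
$$\mathbb P\big(\|YS^\top\|_F^2>C\Lambda_m^2md\big)\le e^{-4md}.$$
The operator-norm unit ball has a $\frac12$-net of size at most $5^{md}$. The supremum of $\|YS^\top\|_F$ over the ball is at most twice its maximum over the net, and the square of this supremum is $\sum_{j\le m}\mathrm{sv}_j(Y)^2$.

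Since $|\mathcal N|\le e^{md}$, a union bound proves the theorem for all $\mathbf r\in\mathcal N$ and $m\ge C_*\sqrt d\log d$. For general $\mathbf r$, use the $\mu$ of its approximating net point. As $\max_i|w_0^i|\le d$ w.h.p., this changes $Y$ by at most one in Frobenius norm. Monotonicity in $m$ extends the bound down to $\sqrt d\log d$ at the cost of a constant. ∎

## B Proof of Proposition 4.3

Here $\phi_t$ has no floor. Write $x\approx x'$ if $|x-x'|/\sqrt d\to0$ in probability. A finite family of vectors on one side *has site law* $\pi$ if it is $\approx$ to a family whose sites are i.i.d. with the fixed square-integrable law $\pi$.

We repeatedly use the following fact. Suppose $\psi$ has at most linear growth and is continuous $\pi$-almost everywhere. Then applying $\psi$ sitewise to families with site law $\pi$ preserves $\approx$. This follows from continuous mapping at a uniformly random site, together with uniform integrability.

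### B.1 The Initial Residual

Write $\beta^*=b_*/|b_*|$ with $b_*\sim\mathcal N(0,I_d)$. Then $y\approx\hat y:=\sigma_*(Ab_*)+\xi$. For $\zeta\sim\mathcal N(0,1)$, put $\mu_1=\mathbb E\sigma'(\zeta)>0$ and $\mu_2^2=\mathbb E\sigma(\zeta)^2-\mu_1^2>0$.

**Lemma B.1.** *On an extended probability space, $\sqrt hF_0\approx\mu_1Ab_0+\mu_2\omega$. Here $b_0,\omega$ are independent standard Gaussian vectors, independent of $A,a,b_*,\xi$ and $(w_0^i)_{i\le\log d}$.*

**Proof of Lemma B.1.** The first $\lfloor\log d\rfloor$ neurons contribute $\approx0$. Condition on $A$ and $a$, and let $\Sigma=\mathbb E_w\,\sigma(Aw)\sigma(Aw)^\top$.

W.h.p. the rows of $A$ have norms $1+o(1)$ and pairwise inner products $O(\sqrt{\log d/d})$. The Hermite expansion of $\Sigma$ has only odd terms. Off the diagonal, the terms of degree at least three have total Frobenius norm $O(n(\log d/d)^{3/2})=o(1)$. Hence
$$\|\Sigma-\mu_1^2AA^\top-\mu_2^2I\|\to0.\tag{12}$$

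We use Proposition 3.1 of Ledoux et al. (2015), in the following form. Suppose a centered random vector $S$ and a random matrix $\tau$ satisfy $\mathbb E[S\varphi(S)]=\mathbb E[\tau\nabla\varphi(S)]$ for all smooth test functions $\varphi$. Then the squared 2-Wasserstein distance from $S$ to $\mathcal N(0,I)$ is at most $\mathbb E\|\tau-I\|_F^2$.

For $\Phi(w)=\Sigma^{-1/2}\sigma(Aw)$, the Gaussian covariance identity provides such a matrix:
$$\tau=\int_0^1D\Phi\big(\rho w+\sqrt{1-\rho^2}\,w'\big)\,D\Phi(w)^\top d\rho,\qquad\mathbb E\tau=I,\quad\|\tau\|\le C,$$
where $w'$ is an independent copy of $w$.

Let $S=\sum_{i>\log d}\vartheta_i\Phi(w_0^i)$, with $\vartheta_i$ proportional to $|a_i|$ and $\sum\vartheta_i^2=1$. For $S$ we can use the matrix $\sum\vartheta_i^2\tau_i$. The squared distance is thus at most $Cn\sum\vartheta_i^4$, which is bounded w.h.p.

Since $\sqrt hF_0\approx\Sigma^{1/2}S$, equation (12) lets us couple $\sqrt hF_0$, up to $\approx$, with a vector of conditional law $\mathcal N(0,\mu_1^2AA^\top+\mu_2^2I)$. We realize that vector as $\mu_1Ab_0+\mu_2\omega$. ∎

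Thus $r_0\approx\hat r_0$, where $\hat r_0=\mu_1Ab_0+\mu_2\omega-\hat y$ under NTK scaling and $\hat r_0=-\hat y$ under mean-field scaling.

### B.2 A Reference Process

Let $\iota=\lim1/\gamma\in\{0,1\}$. By homogeneity, for $t\ge1$ we may run (1) with residuals $F_t-y/\gamma$ and updates $\phi_t(g_0/\gamma,g_1,\dots,g_t)$.

Fix $N$. The reference process runs $N$ copies $\hat w^i$ of (1), started at $w_0^1,\dots,w_0^N$. It uses the residual $\hat r_0$ at the first step. For $t\ge1$ it uses the residual $\hat r_t=\hat F_t-\iota\hat y$ and the update $\phi_t(\iota g_0,g_1,\dots,g_t)$. The vectors $\hat F_t$ and the factors $\hat\nu_t$ are defined below.

Each query $u^i$ of copy $i$ is split into a *common* query $\bar u$ and a *private* query $u^i-\bar u$. We maintain the following invariant on each side.

1. The vectors computed so far have a site law.
2. Under this law, the common variables are functions of common Gaussians. The variables of copy $i$ are functions of the common variables and of independent private Gaussians. These functions do not depend on $i$ or $N$.
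3. For each value of the common variables, the variables of a copy are almost surely continuous at that value.
4. Private queries and their answers have mean zero given the common variables.
5. The queries are linearly independent in $L^2$.

Initially the common queries are $b_*$ and $b_0$, the vectors $\xi$ and $\omega$ are also common, and the private queries are the $w_0^i$. The invariant holds for these vectors and their answers.

**Definition of the next query.** Under the site law, integrate the private Gaussians out of $u^i$. By dominated convergence, the result is a continuous function of the common variables, with at most linear growth. Apply it sitewise to the common vectors to obtain $\bar u$.

Define $\hat F_t$ in the same way from $\mathbb E|a_1|\cdot\sigma(A\hat w_t^i)$. Let $\hat\nu_t=1$ for plain training. Under weight normalization, choose the constant $\hat\nu_t$ so that the site variable of $\hat w^i_{t+1}$ has second moment one. All common vectors are the same for every $N$.

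**The next answer.** Apply (5) and (6) with an empty transcript, so that $B=0$, $P=I$, $Q=I$ and $e_\ell=0$. Let $U$ and $V$ contain all earlier common and private queries. By the law of large numbers and item 5, the coefficients converge to constants.

By items 2 and 4, the private queries and answers of one copy are orthogonal in $L^2$ to all common variables and to the private variables of other copies. The limiting inner product matrices in (6) are therefore block diagonal, and
$$A\bar u\approx s\,\omega^0+(\text{combination of earlier common vectors}),$$
$$A(u^i-\bar u)\approx s'\omega^i+(\text{combination of earlier private queries and answers of copy }i).$$
Here $\omega^0,\dots,\omega^N$ are fresh Gaussian vectors, and the coefficients do not depend on $i$ or $N$. The same holds for $A^\top$.

**Non-degeneracy.** We check that $s,s'>0$. The first queries in $\mathbb R^n$ are $\mu_1\hat r_0$ and $\hat r_0\odot(\sigma'(Aw_0^i)-\mu_1)$, whose site variables are nonzero.

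For every later query, let $\omega^0_-$ and $\omega^i_-$ be the fresh site Gaussians in the preceding answer. They enter that answer with positive coefficients, and no earlier query depends on them. It suffices to show that $\bar u$ is a non-constant function of $\omega^0_-$ and that $u^i$ is a non-constant function of $\omega^i_-$.

- Suppose $u^i=\hat w^i_{t+1}$. As either Gaussian tends to $\pm\infty$, $\phi_t$ tends to $\pm(1-\beta_1)/\sqrt{1-\beta_2}$. Both claims follow, using dominated convergence for $\bar u$.
- Suppose $u^i=\hat r_t\odot\sigma'(A\hat w_t^i)$ with $t\ge1$. The site variable of $\hat F_t$ is bounded and strictly increasing in $\omega^0_-$, so that of $\hat r_t$ is almost surely nonzero. Both claims follow because $\sigma'$ is positive and vanishes at infinity.

This proves item 5. Since $s'>0$, the last argument of $\phi_t$ is almost surely nonzero given the common variables. This gives item 3 and the continuity needed for item 1, and so closes the induction.

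The same argument shows that, for $t\ge1$, the vector $\hat F_t$ and the common part of $\hat w_t^i$ have nonzero site variables. Their norms are therefore of order $\sqrt d$ w.h.p.

### B.3 Comparison with Training

We first note that $c\le\nu_t\le C$ w.h.p. By induction, the matrix being normalized equals $W_0$ times a factor in $[c,C]$, plus a matrix with bounded entries. A constant fraction of the entries of $W_0$ exceeds any given constant, so this matrix has Frobenius norm of order $\sqrt{hd}$.

Suppose that $w_s^i\approx\hat w_s^i$ for each fixed $i$ and all $s\le t$, and that $F_s\approx\hat F_s$ for $1\le s\le t$. Since $\|A\|\le C_A$ w.h.p., the continuity fact shows that the next weights agree up to $\approx$ before normalization.

In particular, the squared norm of each such row, divided by $d$, converges in probability to the second moment of its site variable. These quantities are exchangeable and w.h.p. uniformly bounded, so their average has the same limit. Thus $\nu_t\to\hat\nu_t$ and $w_{t+1}^i\approx\hat w_{t+1}^i$.

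By exchangeability of the trained neurons,
$$\frac1n\,\mathbb E\Big|F_{t+1}-\frac1N\sum_{i\le N}|a_i|\,\sigma(Aw_{t+1}^i)\Big|^2\le\frac1N.$$
The reference process is independent of $a_1,\dots,a_N$, and its copies are conditionally i.i.d. under the site law. Hence
$$\frac1n\Big|\hat F_{t+1}-\frac1N\sum_{i\le N}|a_i|\,\sigma(A\hat w_{t+1}^i)\Big|^2$$
converges in probability to a function of $a_1,\dots,a_N$ with mean at most $1/N$. Letting $d\to\infty$ and then $N\to\infty$ gives $F_{t+1}\approx\hat F_{t+1}$, which closes the induction.

The same averaging argument shows that $\frac1h\sum_iw_t^i$ is $\approx$ to the common part of $\hat w_t^i$. The proposition now follows from Section B.2. ∎

## C Proof of Theorem 4.1

**The floor is inactive.** Condition on everything except $\xi$. The $j$-th entry of $g_0$ for neuron $i$ is then Gaussian with variance
$$\rho_e^2\sum_kA_{kj}^2\,\sigma'\big((Aw_0^i)_k\big)^2.$$
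W.h.p. all these variances are at least $1/d$. Indeed, the columns of $A$ have norms of order one, all initial preactivations are $O(\sqrt{\log d})$, and $\sigma'(z)\ge e^{-2|z|}$.

A union bound shows that w.h.p. all $hd$ entries exceed $d^{-3}$ in absolute value. The denominator of $\phi_t$ is at least $\sqrt{(1-\beta_2)\beta_2^t}$ times that absolute value, so it exceeds $d^{-4}$. Hence $w_T^i=\Psi_{\mathbf r}(w_0^i)$ for all $i$, where $\mathbf r$ is the sequence produced by training.

**The residuals satisfy (2).** The bounds on $\nu_t$ were shown in Section B.3. W.h.p. $\|F_t\|_\infty\le\frac1h\sum_i|a_i|\le1$ for all $t$.

Under mean-field scaling, $|y_k|-1\le|r_{t,k}|\le|y_k|+1$. The labels are i.i.d., sub-Gaussian and unbounded. The law of large numbers gives (2) for a large fixed $L$.

Under NTK scaling, condition on $(W_0,a,\beta^*)$. The initial network is odd, and its Lipschitz constant is at most $|a|\,\|W_0\|/\sqrt{hd}\le C$ w.h.p. The entries of $r_0$ are therefore i.i.d., uniformly sub-Gaussian, and of variance at least $\rho_e^2$. This gives $\kappa_0\asymp1$ and the last condition of (2) at $t=0$. For $t\ge1$, we have $\|r_t\|_\infty\le2\sqrt h$ w.h.p., and Proposition 4.3 gives $\kappa_t\ge c\sqrt h$. So (2) again holds for a large fixed $L$.

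**The eigenvalue bounds.** Theorem 4.2 is uniform in $\mathbf r$, so it applies to the sequence produced by training. Up to row signs, $W_T=Y+\mathbf 1\mu^\top$. Hence
$$\mathrm{sv}_{j+1}(Y)\le\mathrm{sv}_j(W_T)\le\mathrm{sv}_{j-1}(Y).$$
Taking $m=\max\{j,\lceil\sqrt d\log d\rceil\}$ in Theorem 4.2 proves part 2.

For part 1, Proposition 4.3 and (3) give
$$ch\le\frac hd\,\Big|\frac1h\sum_iw_T^i\Big|^2\le\lambda_1\le\frac{\|W_T\|_F^2}{d}\le Ch.$$

For part 3, use (3) and the Gaussian initialization. W.h.p. every column of the matrix with rows $w_T^i$ has at least $ch$ entries above $1$ and at least $ch$ entries below $-1$. Thus $\|Y\|_F^2\ge chd$, whatever $\mu$ is.

By Theorem 4.2, for a small fixed $\varepsilon>0$ the largest $\lceil\varepsilon d\rceil$ squared singular values of $Y$ sum to at most $chd/2$. The next one is therefore at least $ch/2$. By interlacing, $\lambda_{\lceil\varepsilon d\rceil}\ge ch/(2d)$. ∎

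## D Limitations and Future Work

**Growth in $T$.** We do not track how the constants depend on $T$. Corollary 5.1 therefore gives divergence of the number of steps without a rate. Learning rates that vary with $d$, plain gradient descent, and a trained second layer are not covered.

**The exact tail.** We do not claim that the exponent $2T+1$ is sharp. The theorem excludes power laws, but it allows stretched-exponential tails that become heavier with each step.

**The largest eigenvalues.** The factor $\sqrt d\log d/j$ comes from the union bound in Lemma A.3. Whether $\lambda_2$ is polylogarithmic in $d$ remains open.
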